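\documentclass{iopart}
\usepackage{amssymb}

\def\erf{{\rm erf}}
\def\sgn{{\rm sgn}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bea{\begin{eqnarray}}
\def\eea{\end{eqnarray}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\gb{\bar{g}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\it #1.} }{\hfill$\square$\par\medskip}

\begin{document}

\title[Spontaneous crowds in the majority game]{Waves of spontaneous crowds in the on-line majority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how a crowd gets started in the on-line majority game with $N$ agents, two strategies per agent and $p\simeq\alpha N$ resources, when the initial scores are zero or small. We prove that, for every $\alpha>0$ and every strategy correlation $g<1$, transient macroscopic crowds appear in separate waves. For each fixed $k\ge2$ there is a wave at times of order $p^{1-1/k}$, and we find its limit law. Between the waves the crowds decay as $t^{-1/2}$ and the volatility stays on explicit plateaux. The heights of the limiting waves decrease geometrically as $k\to\infty$. For $g=0$, zero initial scores and $p\simeq N^a$, the first resource drawn twice captures all the agents for ever if $0<a<2/3$, whereas its crowd dissolves if $2/3<a<1$.
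\end{abstract}

\section{Introduction}

Models of conformity explain quite well why a crowd holds together once it has formed. It is less clear how the crowd gets started. Fashions often concern objects with no special merit, and they tend to fade and to be replaced by others. One would like to know whether a simple learning rule can produce such a succession in a population with no initial preference.

A natural setting for this question is the majority game of Koz{\l}owski and Marsili \cite{KM}, obtained by reversing the payoffs of the minority game \cite{CZ}. In it $N$ heterogeneous agents try to side with the majority on each of $p=\alpha N$ resources. Ref.~\cite{KM} identifies the stationary states with the local minima of a Hopfield type energy. It finds attractors with a crowd, i.e.\ a majority of order $N$ on one resource, when $\alpha$ is small and the correlation $g$ between the strategies of an agent is below $2/3$. To reach them the system needs a macroscopic initial bias. That analysis concerns the batch rule, in which agents learn from all resources at once. The on-line rule, in which they learn from one random resource per round, has the same stationarity equations and has therefore received little separate attention \cite{KM,review}.

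The dynamics of such games has mostly been studied by generating functionals: see \cite{HC} for the batch minority game, \cite{DGM} for mixed populations and \cite{CH} for the on-line minority game. The unit of time in \cite{CH} consists of order $N$ rounds, so that the first $o(N)$ rounds shrink to a single instant. The recent rigorous solution of the Hopfield model \cite{Ali} concerns equilibrium. The closest known effect seems to be that of the minority game at small $p/N$, where the recurrence of a piece of information provokes a large collective response \cite{SMR,WW}.

Here we show that the first $o(N)$ rounds have a rich structure at {\em every} $\alpha$. Starting from zero or small scores, the on-line game produces macroscopic crowds at times of order $p^{1/2}$, $p^{2/3}$, $p^{3/4},\ldots$, and loses them in between. These transient crowds need neither small $\alpha$, nor $g<2/3$, nor an initial bias.

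The reason is a coincidence of two scales. After $t$ rounds the score of an agent is a sum of about $t$ comparable terms. A resource which contributes $w$ such units attracts a majority of about $Nw/\sqrt t$ agents, and drawing it again multiplies $w$ by about $\sqrt{N/t}$. After $k$ draws we have $w\approx(N/t)^{(k-1)/2}$. This competes with the total $\sqrt t$ of the other terms when $t\approx N^{1-1/k}$. For $p\propto N$ this is also the time of the first $k$-fold coincidence in the birthday problem \cite{KN}, whatever the value of $k$. Resources drawn fewer than $k$ times are also relevant, since each multiplicity carries a finite fraction of the variance of the scores.

In section 2 we define the model, and in section 3 we reduce it to a dynamics of the resources. Section 4 gives the volatility between the waves and section 5 the limit law of each wave. The decay of the crowds is the subject of section 6. In section 7 we show that for $g=0$ and fewer resources the same mechanism selects the stationary state. The last section discusses what remains open.

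\section{The definition of the model}

Agent $i=1,\ldots,N$ has two strategies $s=\pm$, which prescribe actions $a_{is}^\mu=\pm1$ on the resources $\mu=1,\ldots,p$. The pairs $(a_{i+}^\mu,a_{i-}^\mu)$ are independent. Each action is a fair sign, and the two actions of a pair agree with probability $g\in[0,1)$. We write $\gb=1-g$ and
\[
\xi_i^\mu=\frac{a_{i+}^\mu-a_{i-}^\mu}{2},\qquad
\Omega^\mu=\sum_i\frac{a_{i+}^\mu+a_{i-}^\mu}{2}.
\]
In round $t=0,1,\ldots$ the agent plays $s_i(t)=\sgn\,y_i(t)$, where $y_i$ is half the difference of the scores of the two strategies. Ties are broken by independent coins. The cumulative actions are
\[
A^\mu(t)=\sum_i a^\mu_{is_i(t)}=\Omega^\mu+\sum_i\xi_i^\mu s_i(t).
\]
A resource $\mu(t)$ is then drawn uniformly, independently of everything else, and
\be
y_i(t+1)=y_i(t)+\xi_i^{\mu(t)}\left[A^{\mu(t)}(t)-\eta\,\xi_i^{\mu(t)}s_i(t)\right].\label{rule}
\ee
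This is the on-line rule of \cite{KM}, with the learning rate absorbed in $y_i$. The parameter $\eta\in[0,1]$ measures how far agents discount their own impact. None of our limits depends on it. Crowds are measured by
\[
x_\mu(t)=A^\mu(t)/N,\qquad M(t)=\max_\mu|x_\mu(t)|.
\]

\subsection{Scales and assumptions}

Put $t_k=p^{1-1/k}$. In sections 4--6 we assume that $k\ge2$ is fixed, that
\be
p/N\to\alpha\in(0,\infty),\qquad \max_i y_i(0)^2\le N^{1-c}\,t_k\quad\mbox{for some }c>0,\label{ass}
\ee
and that the $y_i(0)$ are deterministic. Zero scores satisfy this condition for every $k$. Scores bounded by $N^{1-\varepsilon}$ satisfy it for all $k>1/(2\varepsilon)$.

Define $\kappa$, the positive numbers $\theta_k$, and $\rho_k$ by
\be
\kappa=\frac{2\gb}{\pi\alpha},\qquad \theta_k+\theta_k^2+\cdots+\theta_k^k=\kappa,\qquad \rho_k=\frac{\kappa}{\theta_k}.\label{const}
\ee
Thus $\rho_1=1$, $\rho_2=(1+\sqrt{1+4\kappa})/2$, and $\rho_k$ increases strictly to $1+\kappa$.

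Probabilities refer to the strategies, the coins and the draws together. We write ``whp'' for ``with probability tending to one'', $O_P$ and $o_P$ for orders in probability, $\Rightarrow$ for convergence in law, and $a\ll b$ for $a/b\to0$. The positive constants $C,c$ do not depend on $N$. The norm $\|\cdot\|$ is Euclidean, and non-integer times are rounded down.

\section{Mean field description}

Let $D_j(t)$ be the set of resources drawn exactly $j$ times before round $t$, and let $D(t)=\bigcup_{j\ge1}D_j(t)$. The {\em weight} of a resource is
\[
w_\mu(t)=N^{-1/2}\sum_{t'<t:\ \mu(t')=\mu}A^\mu(t').
\]
Drawing $\mu$ in round $t$ adds $\sqrt N x_\mu(t)$ to its weight. By (\ref{rule}),
\be
\left|N^{-1/2}y_i(t)-\xi_i\cdot w(t)\right|\le N^{-1/2}(|y_i(0)|+t).\label{yw}
\ee

Condition on the sequence of draws. If $\mu\notin D(t)$, then $s(t)$ is independent of the actions prescribed for $\mu$. So, given the past, $A^\mu(t)$ is a sum of $N$ independent fair signs. Consequently the weights $Z_\mu$ which the resources receive at their first draw are i.i.d.\ normalised sums of $N$ fair signs, independent of the sequence of draws.

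We denote by $\xi$ an auxiliary vector with i.i.d.\ entries distributed as $\xi_i^\mu$, and by $\EE_\xi$, $\PP_\xi$ averages over it. With $\sgn\,0=0$, the mean response to weights $w$ is
\be
F_\mu(w)=\EE_\xi[\xi^\mu\sgn(\xi\cdot w)]
=\gb\,\EE_\xi\,\sgn\Big(w_\mu+\sum_{\nu\ne\mu}\xi^\nu w_\nu\Big).\label{F}
\ee
Bessel's inequality $\|\EE_\xi[\xi f]\|^2\le\EE_\xi f^2$ gives $\|F\|\le1$. Besides the Hoeffding and Chernoff bounds we use four standard facts.
\begin{itemize}
\item[(F1)] The distribution function of $\xi\cdot u$ is within $C\sum_\mu|u_\mu|^3/\|u\|^3$ of that of the centred Gaussian with the same variance (Berry--Esseen).
\item[(F2)] If $n$ coordinates of $w$ have modulus at least $1$, then $\PP_\xi(|\xi\cdot w|\le r)\le C(1+r)/\sqrt n$. This is the inequality of \cite{Erdos}, applied conditionally on the zeros of $\xi$.
\item[(F3)] For $N$ i.i.d.\ points and a class of sets of Vapnik--Chervonenkis dimension at most $d$, with $d\to\infty$, whp all empirical frequencies are within $C\sqrt{d/N}$ of the probabilities (\cite{V}, theorem 8.3.23, and the bounded differences inequality). Intersections of two half-spaces of $\mathbb R^n$ have dimension $O(n)$.
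\item[(F4)] An $N\times p$ matrix with independent centred entries in $[-1,1]$ has whp norm at most $C(\sqrt N+\sqrt p)$ (\cite{V}, theorem 4.4.5).
\end{itemize}

The first lemma says that the agents follow the mean response, although the weights depend on their strategies. Set $e_\mu(t)=x_\mu(t)-F_\mu(w(t))$ for $\mu\in D(t)$, and $e_\mu(t)=0$ otherwise.

\begin{lemma}\label{mf}
Let $p=O(N)$ and $N^c\le t_0\le T\ll p$. Suppose that $t_0\ge T^2/N$ and $t_0\ge\max_iy_i(0)^2/N$. Then whp, for all $t\le T$,
\bea
\|x(t)\|\le C,\qquad \max_{\mu\notin D(t)}|x_\mu(t)|\le C\sqrt{(\ln N)/N},\label{m1}\\
t\,\|e(t)\|^2\le Ct_0\ln N,\label{m2}\\
|F_\mu(w(t))|\le C(1+|w_\mu(t)|)/\sqrt t\quad\mbox{for all $\mu$, if $t\ge t_0$.}\label{m3}
\eea
\end{lemma}

\begin{pf}
The first bound in (\ref{m1}) follows from (F4), applied to the matrices $(a_+\pm a_-)/2$. The second follows from Hoeffding's inequality and a union bound.

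A round is a repetition with conditional probability at most $T/p=o(1)$, and $\PP(|Z_\mu|\ge1)$ is bounded below. By Chernoff's bound, whp for every $t\in[t_0,T]$ at least $ct$ resources have $|w_\mu(t)|\ge1$. The sum over $\nu\neq\mu$ in (\ref{F}) is symmetric, so $|F_\mu|$ is at most the probability that this sum lies in $[-|w_\mu|,|w_\mu|]$. Hence (F2) gives (\ref{m3}).

For $t<t_0$, (\ref{m2}) follows from (\ref{m1}). For $t\ge t_0$, condition on the draws and restrict all vectors to the at most $T$ coordinates in $D(T)$. Whp, for every $n$ and every $\epsilon\in\{0,\pm1\}^N$ with at most $n$ non-zero entries,
\be
\Big\|\sum_i\epsilon_i\xi_i\Big\|^2\le Cn(T+n\ln N).\label{restr}
\ee
This is Hoeffding's inequality with a union bound over at most $(2N+1)^n$ vectors $\epsilon$ and a $\frac12$-net of the sphere with at most $5^T$ points. By (F3), frequencies of intersections of two half-spaces are accurate to $\Delta=C\sqrt{T/N}$.

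Take a unit vector $v$ and any $w$, and compare the empirical and true means of $(\xi\cdot v)\,\sgn(\xi\cdot w)$. If $\xi\cdot v$ is clipped at $\pm2\sqrt{\ln N}$, integration over level sets shows that the means differ by at most $8\Delta\sqrt{\ln N}$. Clipping occurs with probability at most $2N^{-2}$, so it changes the true mean by $O(1/N)$. It affects at most $CN\Delta$ agents, so by (\ref{restr}) it changes the empirical mean by at most $C\Delta\sqrt{\ln N}$. Therefore
\[
\sup_w\Big\|\frac1N\sum_i\xi_i\,\sgn(\xi_i\cdot w)-F(w)\Big\|^2\le C\frac{T\ln N}{N}\le C\frac{t_0\ln N}{t}.
\]
Whp $\|\Omega/N\|^2$ obeys the same bound. Finally, by (\ref{yw}), $s_i(t)\ne\sgn(\xi_i\cdot w(t))$ requires $|\xi_i\cdot w(t)|\le2\sqrt{t_0}$. By (F2) and (F3) this happens for at most $CN\sqrt{t_0/t}$ agents. By (\ref{restr}) they change the restricted vector $x(t)$ by at most $C\sqrt{t_0(\ln N)/t}$ in norm.
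\end{pf}

Let ${\cal F}_t$ be generated by all strategies and coins and by the draws before round $t$. Then $x(t)$ and $w(t)$ are ${\cal F}_t$-measurable, and $\mu(t)$ is uniform given ${\cal F}_t$. Whenever (\ref{m1})--(\ref{m3}) are used inside an expectation, sums over rounds are understood to stop before the first round in which one of these bounds fails. Whp this changes nothing.

Next we evaluate $F$ when there may be some large weights on a background of small ones. For a vector $b$ and $V>0$ put
\bea
\chi(b,V)=\sqrt{\frac{2\gb}{\pi V}}\ \EE_\xi\exp\left(-\frac{(\xi\cdot b)^2}{2\gb V}\right),\label{chi}\\
G_\mu(b,V)=\EE_\xi\left[\xi^\mu\,\erf\left(\frac{\xi\cdot b}{\sqrt{2\gb V}}\right)\right].\label{G}
\eea
Note that $G_\mu=0$ if $b_\mu=0$. For $b=0$ and $g=0$ the following estimate is a known property of threshold functions \cite{MORS}.

\begin{lemma}\label{lin}
Let $b$ and $u\neq0$ have disjoint supports, let $V=\|u\|^2$, and let $\|u\|_\infty\le\varepsilon\sqrt V$ with $\varepsilon\le1$. Then
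\[
\|F(b+u)-G(b,V)-\chi(b,V)u\|\le C\varepsilon^{1/5}.
\]
\end{lemma}

\begin{pf}
By scaling take $V=1$. By (F1), averaging $\sgn(h+\xi\cdot u)$ gives $\erf(h/\sqrt{2\gb})+O(\varepsilon)$, uniformly in $h$. With $h=\xi\cdot b$, Bessel's inequality settles the coordinates in the support of $b$.

For the other coordinates condition on $h$. Replace $\sgn$ by a smooth non-decreasing function $\psi$ which equals $\sgn$ outside $[-\delta,\delta]$ and has $|\psi''|\le C\delta^{-2}$. By Bessel's inequality and (F1) this costs $C\sqrt{\delta+\varepsilon}$ in norm. Taylor's formula and (F1) give
\begin{eqnarray*}
\EE_\xi[\xi^\mu\psi(h+\xi\cdot u)]=\gb\,u_\mu\,\EE_\xi\psi'(h+\xi\cdot u)+O(u_\mu^2/\delta^2),\\
\EE_\xi\psi'(h+\xi\cdot u)=\sqrt{2/(\pi\gb)}\,e^{-h^2/(2\gb)}+O(\delta+\varepsilon/\delta).
\end{eqnarray*}
The errors in the first line have norm $O(\varepsilon/\delta^2)$. Choose $\delta=\varepsilon^{2/5}$ and average over $h$.
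\end{pf}

\section{Plateaux of the volatility}

We begin with the mean square of the signal from which the agents actually learn. As a function of $\ln T/\ln p$ it is a staircase. For $1\ll T\ll t_2$ there is whp no repetition, and its limit is $\rho_1=1$. The later steps are as follows.

\begin{theorem}\label{vol}
Assume (\ref{ass}) and let $t_k\ll T\ll t_{k+1}$. Then, in probability,
\[
\frac{1}{NT}\sum_{t<T}A^{\mu(t)}(t)^2\to\rho_k,\qquad \frac{\|w(T)\|^2}{T}\to\rho_k .
\]
\end{theorem}

For later use we allow any horizon with $ct_k\le T\ll t_{k+1}$. Then $T^{k+1}/p^k\to0$, so whp no resource is drawn $k+1$ times before $T$. Also $T^2/N\le Ct_kN^{-(k-1)/(k(k+1))}$. Hence lemma \ref{mf} applies with
\[
t_0=t_kN^{-c}
\]
for a small $c>0$. We keep this choice until the end of section 6. In particular $\|e(t)\|=o_P(1)$ uniformly on $[\delta T,T]$, for each $\delta>0$.

Say that round $t$ has {\em level} $j$ if $\mu(t)\in D_{j-1}(t)$. Let $q(t)=Nx_{\mu(t)}(t)^2$, let $Q_j(t)$ be the sum of $q$ over the rounds of level $j$ before $t$, and put
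\[
W_j(t)=\sum_{\mu\in D_j(t)}w_\mu(t)^2,\qquad\lambda=N/T.
\]

\begin{lemma}\label{lev}
Assume (\ref{ass}) and $ct_k\le T\ll t_{k+1}$. For $1\le j\le k$ the following hold uniformly in $t\le T$.
\begin{itemize}
\item[(a)] $Q_j(t)=O_P(T)$ and $W_j(t)=Q_j(t)+o_P(T)$. Also $W_1(t)=t+o_P(T)$.
\item[(b)] For every sequence $K\to\infty$,
\[
\sum_{\mu\in D_j(t)}w_\mu(t)^2\,\one\{w_\mu(t)^2>K\lambda^{j-1}\}=o_P(T).
\]
\item[(c)] If $T\gg t_j$, then $\max_{\mu\in D_j(t)}w_\mu(t)^2=o_P(T)$ and, for $j\ge2$,
\be
W_j(t)=\frac Np\sum_{t'<t}\ \sum_{\mu\in D_{j-1}(t')}x_\mu(t')^2+o_P(T).\label{comp}
\ee
\end{itemize}
\end{lemma}

\begin{pf}
(a) We have $\EE[q(t)|{\cal F}_t]=(N/p)\|x(t)\|^2\le C$, which gives the first claim. Call a round superseded if its resource is drawn again before $T$. Given ${\cal F}_{t+1}$, round $t$ is superseded with probability at most $T/p$. So the sum of $q$ over superseded rounds is $o_P(T)$.

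Let $\tilde w_\mu(t)$ be the last increment of $w_\mu$ before $t$, or zero if there is none. Whp every weight has at most $k$ increments, so $\max_t\|w(t)-\tilde w(t)\|^2=o_P(T)$. The sum of $\tilde w_\mu(t)^2$ over $D_j(t)$ differs from $Q_j(t)$ only by superseded rounds. This proves the second claim. The third follows from Kolmogorov's maximal inequality for the $Z_\mu^2$, since there are only $o_P(T)$ repetitions.

(b) Let $R_j(K)$ be the sum of $q(t)$ over the rounds $t<T$ of level $j$ with $q(t)>K\lambda^{j-1}$. We show by induction that $\EE R_j(K)=o(T)$ for every $K\to\infty$. For $j=1$ this follows from $\EE Z_\mu^4\le3$. We use the elementary implication
\be
\fl |z|\le|z_1|+|z_2|\quad\Longrightarrow\quad z^2\one\{|z|>2r\}\le4z_1^2\one\{|z_1|>r\}+4z_2^2 .\label{elem}
\ee
Applied to $w=\tilde w+(w-\tilde w)$, it shows that the claim for $R_j$ implies (b) at level $j$. The compensator of $R_{j+1}(K)$ is
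\[
\frac Np\sum_{t<T}\ \sum_{\mu\in D_j(t)}x_\mu(t)^2\,\one\{Tx_\mu(t)^2>K\lambda^{j-1}\}.
\]
Rounds before $\delta T$ contribute at most $C\delta T$. In later rounds $|x_\mu|\le C_\delta(1+|w_\mu|)/\sqrt T+|e_\mu|$. By (\ref{elem}), for large $N$ the inner sum is then at most
\[
\frac{C_\delta}{T}\sum_{\mu\in D_j(t)}w_\mu^2\,\one\{w_\mu^2>\sqrt K\lambda^{j-1}\}+4\|e(t)\|^2=o_P(1),
\]
uniformly in $t$. The compensator is thus $o_P(T)$. It is also bounded by $CT$, so its mean is $o(T)$.

(c) The condition $T\gg t_j$ means $\lambda^{j-1}\ll T$. Choose $K\to\infty$ with $K\lambda^{j-1}\ll T$. The bound on the maximum follows from (b). The main term of (\ref{comp}) is the compensator of $Q_j$. Jumps larger than $K\lambda^{j-1}$ contribute $o_P(T)$ both to $Q_j$ and to its compensator. The remaining jumps, compensated, form a martingale of variance at most $CK\lambda^{j-1}T=o(T^2)$. Doob's inequality and (a) finish the proof.
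\end{pf}

The resulting equations are singular at time zero, but they have only one solution.

\begin{lemma}\label{ode}
Let $v_1,\ldots,v_l$ be continuous non-negative functions on $[0,L]$, with sum $v$. Suppose that $v_1(\tau)=\tau$ and $v_{j+1}(\tau)=\kappa\int_0^\tau v_j/v$ for $j<l$. Then $v_j(\tau)=\theta_l^{j-1}\tau$ and $v(\tau)=\rho_l\tau$.
\end{lemma}

\begin{pf}
We have $\tau\le v\le(1+\kappa)\tau$, so the new time defined by $d\zeta=\kappa\,d\tau/v$ starts at $-\infty$. In this time the equations are linear:
\[
dv_1/d\zeta=(v_1+\cdots+v_l)/\kappa,\qquad dv_{j+1}/d\zeta=v_j .
\]
Their matrix $\Lambda$ is non-negative and irreducible, so $e^\Lambda$ has positive entries. At any time the solution lies in the cone $e^{n\Lambda}\mathbb R_+^l$ for every $n$. By the Perron--Frobenius theorem these cones shrink to the ray of the positive eigenvector. By (\ref{const}) this eigenvector is $(1,\theta_l,\ldots,\theta_l^{l-1})$, with eigenvalue $1/\theta_l$.
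\end{pf}

\begin{pf}[Proof of theorem \ref{vol}]
By lemma \ref{lev}, on $[\delta T,T]$ we have $\|w(t)\|_\infty=o_P(\sqrt T)$ and whp $\|w(t)\|^2\ge t/2$. Lemma \ref{mf}, and lemma \ref{lin} with $b=0$, give uniformly on this interval
\[
\frac Np\sum_{\mu\in D_j(t)}x_\mu(t)^2=\kappa\,\frac{W_j(t)}{W_1(t)+\cdots+W_k(t)}+o_P(1).
\]
By (\ref{comp}) and (\ref{m1}), the functions $W_j(\tau T)/T$ are uniformly close to $C$-Lipschitz functions vanishing at zero. They are therefore tight, and every limit point satisfies the equations of lemma \ref{ode} with $l=k$. So $\sum_jW_j(T)/T\to\rho_k$. The same holds for $\sum_jQ_j(T)/T$ by lemma \ref{lev}(a).
\end{pf}

\section{Waves of crowds}

At times $t=\tau t_k$ the levels below $k$ are still self-averaging, but level $k$ consists of finitely many resources. We first describe the limiting object, which we call {\em wave $k$}.

Take a Poisson process on the set of increasing $k$-tuples of positive times, with Lebesgue intensity. Give each point an independent standard Gaussian mark. The mean number of tuples which end before $L$ is $L^k/k!$. We can thus list the marked points as $(\tau_{n,1},\ldots,\tau_{n,k};z_n)$, $n\ge1$, in increasing order of the {\em birth times} $\tau_n=\tau_{n,k}$.

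We look for numbers $b_n$ and continuous non-negative functions $V_1,\ldots,V_{k-1}$. Write $V=V_1+\cdots+V_{k-1}$, let $b(\tau)$ be the sequence $(b_n\one\{\tau_n<\tau\})_{n\ge1}$, and abbreviate $\chi(\tau)=\chi(b(\tau),V(\tau))$. The equations are
\bea
V_1(\tau)=\tau,\qquad V_{j+1}(\tau)=\frac1\alpha\int_0^\tau\chi^2\,V_j\quad(1\le j\le k-2),\label{w1}\\
b_n=z_n\prod_{j=2}^k\frac{\chi(\tau_{n,j})}{\sqrt\alpha}.\label{w2}
\eea
They have exactly one solution. Up to $\tau_1$ we have $\chi^2/\alpha=\kappa/V$, and lemma \ref{ode} gives $V_j=\theta_{k-1}^{j-1}\tau$. Each $b_n$ is determined by the solution up to $\tau_n$. Between births (\ref{w1}) is a regular differential equation, with $\tau\le V\le(1+\kappa)\tau$. The size of the $n$th crowd is
\be
m_n(\tau)=G_n(b(\tau+),V(\tau)).\label{w3}
\ee
It vanishes for $\tau<\tau_n$ and is almost surely non-zero for $\tau\ge\tau_n$.

\begin{theorem}\label{wave}
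Assume (\ref{ass}). List the resources as $\mu_1,\ldots,\mu_p$ in the order in which they are drawn for the $k$th time. Then
\[
\big(x_{\mu_1}(\tau t_k),\ldots,x_{\mu_p}(\tau t_k),0,\ldots\big)\ \Rightarrow\ \big(m_1(\tau),m_2(\tau),\ldots\big)
\]
in the Skorokhod topology on every compact interval of times $\tau>0$, with the supremum norm on sequences. In particular $M(\tau t_k)\Rightarrow\max_n|m_n(\tau)|$.
\end{theorem}

For example, for $k=2$ we have $\PP(\tau_1>\tau)=e^{-\tau^2/2}$ and $m_1(\tau_1)=\gb\,\erf(z_1/(\sqrt{\pi\alpha}\,\tau_1))$. So the crowd created by the first repetition has the law
\[
\PP\big(|m_1(\tau_1)|\le\gb\,\erf(r)\big)=\sqrt{\frac{\pi\alpha r^2}{1+\pi\alpha r^2}},\qquad r\ge0.
\]
At $\alpha=1$, far inside the spin glass phase of \cite{KM}, it exceeds half of the largest possible value $\gb$ with probability about $0.35$.

\begin{pf}
Fix $L$ and take $T=Lt_k$. In this proof we put $\lambda=N/t_k$, which differs from the previous value by a constant factor. Then
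\be
\lambda^{k-1}/t_k\to\alpha^{1-k}.\label{crit}
\ee

{\em The draws.} Any $k$ given rounds draw the same resource with probability $p^{1-k}=t_k^{-k}$. This event is independent of the draws in all other rounds. Summed over overlapping pairs of tuples before $T$, the products of the probabilities give $O(1/T)$. Summed over distinct overlapping pairs, the probabilities of the intersections give $O(T^{k+1}/p^k)$. Both sums vanish. By the Poisson process approximation of \cite{AGG}, the indicators of these events are then asymptotically independent Poisson variables, in total variation. The $Z_\mu$ are independent of the draws and asymptotically Gaussian. Hence the draw times, divided by $t_k$, and the marks $Z_\mu$ of the resources in $D_k(T)$ converge to the marked points with $\tau_n<L$.

{\em The response.} Split $w(t)/\sqrt{t_k}=b^N(t)+u(t)$, where $b^N(t)$ is the part supported on $D_k(t)$. Put $V^N(t)=\|u(t)\|^2$ and $\chi^N(t)=\chi(b^N(t),V^N(t))$. For $\mu\in D(t)$ define $d_\mu(t)$ by
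\be
x_\mu(t)=G_\mu(b^N(t),V^N(t))+\chi^N(t)u_\mu(t)+d_\mu(t).\label{resp}
\ee
Since $T\gg t_{k-1}$, lemma \ref{lev} gives $\|u(t)\|_\infty=o_P(1)$, and whp $V^N(t)\ge\delta L/2$ on $[\delta T,T]$. By lemmas \ref{mf} and \ref{lin}, $\|d(t)\|=o_P(1)$ uniformly on this interval.

{\em The individual weights.} We need to know that the error $d$ avoids the few resources which reach level $k$. This is so because they are selected by future draws. For $1\le j<k$, call a round $t\in[\delta T,T)$ of level $j+1$ bad if
\[
\|d(t)\|\le\varepsilon^2\qquad\mbox{and}\qquad |d_{\mu(t)}(t)|>\varepsilon\sqrt{\lambda^{j-1}/t_k}.
\]
Given ${\cal F}_t$, at most $\varepsilon^2t_k\lambda^{1-j}$ values of $\mu(t)$ have this effect. Consider the bad rounds of level $j+1$ whose resource is drawn at least $k-j-1$ more times before $T$. By (\ref{crit}) their mean number is at most
\[
T\,\frac{\varepsilon^2t_k\lambda^{1-j}}{p}\left(\frac Tp\right)^{k-j-1}\le C\varepsilon^2t_k\lambda^{1-k}\le C\varepsilon^2 .
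\]
The probability that some resource of $D_k(T)$ is drawn before $\delta T$ is at most $C\delta$. Both $\varepsilon$ and $\delta$ are arbitrary.

Let $\mu\in D_k(T)$ be drawn in rounds $\ell_1<\cdots<\ell_k$, and let $w^{(j)}$ be its weight after the $j$th draw. By the last paragraph and (\ref{resp}), simultaneously for all such $\mu$,
\[
\lambda^{-j/2}w^{(j+1)}=\big(\chi^N(\ell_{j+1})+\lambda^{-1/2}\big)\,\lambda^{-(j-1)/2}w^{(j)}+o_P(1).
\]
The factors $\chi^N(\ell_j)$ are $O_P(1)$. Iterating and using (\ref{crit}), we get
\be
\frac{w^{(k)}}{\sqrt{t_k}}=Z_\mu\prod_{j=2}^k\frac{\chi^N(\ell_j)}{\sqrt\alpha}+o_P(1).\label{prod}
\ee

{\em The limit.} The marked points and the weights (\ref{prod}) are tight. So are the functions $W_j(\tau t_k)/t_k$ for $j<k$, which are asymptotically Lipschitz by lemma \ref{lev}. Take a convergent subsequence, realised almost surely, and call the limits $b_n$ and $V_j$. The limiting draw times are all distinct, and $\chi(b,V)$ is continuous. So $\chi^N(\tau t_k)\to\chi(\tau)$ away from the births, and the factors $\chi^N(\ell_j)$ belonging to $\mu_n$ converge to $\chi(\tau_{n,j})$. For $j=k$ note that $\mu_n$ is not yet in $D_k(\ell_k)$, in agreement with the definition of $b(\tau)$.

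Thus (\ref{prod}) becomes (\ref{w2}). Inserting (\ref{resp}) in (\ref{comp}) gives (\ref{w1}), because the rounds before $\delta T$ contribute $O(\delta)$. The solution is unique, so the whole sequence converges. Finally, by (\ref{resp}) and (\ref{m1}),
\[
\max_{\delta T\le t\le T}\|x(t)-G(b^N(t),V^N(t))\|_\infty=o_P(1).
\]
The birth times converge and $V^N$ converges uniformly, which gives convergence in the Skorokhod topology.
\end{pf}

\section{Decay of the crowds}

\subsection{Between two waves}

A wave contains infinitely many births, and one might fear that late ones keep the crowds macroscopic. The next result shows that they do not. Let $B_k=\sup_n|b_n|$ be the supremum of the weights in wave $k$.

\begin{theorem}\label{lull}
Assume (\ref{ass}) and let $t_k\ll T\ll t_{k+1}$. Then $0<B_k<\infty$ almost surely, and
\[
\sqrt{T/t_k}\;M(T)\Rightarrow\sqrt{\alpha\theta_k}\,B_k,\qquad
\max_{t_k\le t\le T}\sqrt{t/t_k}\;M(t)=O_P(1).
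\]
\end{theorem}

\begin{pf}
Let $e'(t)=e(t)$ for $t\ge t_0$, and let $e'(t)$ be the restriction of $x(t)$ to $D(t)$ for $t<t_0$. By lemma \ref{mf}, for $1\le t\le T$ and $\mu\in D(t)$,
\be
\fl |x_\mu(t)|\le C\frac{1+|w_\mu(t)|}{\sqrt t}+|e'_\mu(t)|,\qquad \|e'(t)\|^2\le C\frac{t_0\ln N}{t}.\label{up}
\ee
Suppose that $\mu$ is drawn in the rounds $\ell_1<\cdots<\ell_j$ before $T$, where $j\le k$. Iterating (\ref{up}) gives
\be
\fl \max_{t\le T}w_\mu(t)^2\le CX+C\sum_{l=2}^jNe'_\mu(\ell_l)^2\prod_{l'=l+1}^j\frac N{\ell_{l'}},
\qquad X=(1+|Z_\mu|)^2\prod_{l=2}^j\frac N{\ell_l}.\label{iter}
\ee
Sum the terms involving $e'$ over all increasing tuples of at most $k-1$ rounds which draw the same resource. Condition successively on the ${\cal F}_t$. The first round of a tuple contributes at most $(N/p)\sum_\ell Ct_0(\ln N)/\ell$ to the mean, and each later round a factor at most $(N/p)\sum_{\ell\le T}1/\ell$. The total is therefore $O_P(t_0(\ln N)^k)=o_P(t_k)$.

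We turn to $X$. For $j=1$ it is whp at most $C\ln N$. For $j\ge2$ we count the tuples which draw one resource and have $X>rt_j$, using Markov's inequality with an exponent $\beta\in(1,3]$. A tuple draws one resource with probability $t_j^{-j}$, and $(N/t_j)^{j-1}\le Ct_j$. Given $\ell_2=\ell$, there are $\ell$ choices of $\ell_1$, and each later index contributes $\sum_{\ell'>\ell}\ell'^{-\beta}\le C\ell^{1-\beta}$. The mean number of such tuples with $\ell_2=\ell$ is thus at most
\be
Cr^{-\beta}\,t_j^{-1}\,(\ell/t_j)^{-(\beta-1)(j-1)}.\label{count}
\ee
Take $\beta=1+1/(2j-2)$ for $\ell\le t_j$ and $\beta=3$ for $\ell>t_j$. The sum over $\ell$ is at most $C/r$ for $r\ge1$. So the largest $X$ among $j$-tuples is $O_P(t_j)$, and
\be
\max_{t\le T}\|w(t)\|_\infty=O_P(\sqrt{t_k}).\label{wmax}
\ee
Together with (\ref{up}) and (\ref{m1}) this proves the second assertion.

Resources with $j<k$ have weights $o_P(\sqrt{t_k})$. For $j=k$, the additional condition $\ell_k\ge Lt_k$ multiplies (\ref{count}) by at most $C\min\{1,(\ell/(Lt_k))^{\beta-1}\}$. Splitting the sum at $\ell=\sqrt L\,t_k$ shows that it then tends to zero as $L\to\infty$, uniformly in $N$, for each $r>0$. On the other hand, whp the resources of $D_k(Lt_k)$ are not drawn again before $T$. By the proof of theorem \ref{wave} their weights, divided by $\sqrt{t_k}$, converge to the $b_n$ with $\tau_n<L$. Letting $L\to\infty$ we find that $B_k$ is finite, by (\ref{wmax}), and that
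\be
\|w(T)\|_\infty/\sqrt{t_k}\Rightarrow B_k.\label{wlim}
\ee
Also $B_k\ge|b_1|>0$.

It remains to convert weights into crowds. With $\lambda=N/T$ we have $\lambda^{k-1}\ll t_k$. Choose $K\to\infty$ with $K\lambda^{k-1}\ll t_k$. By lemma \ref{lev}(b) and (\ref{wmax}),
\[
\fl \sum_\mu|w_\mu(T)|^3\le\sqrt{K\lambda^{k-1}}\,\|w(T)\|^2+\|w(T)\|_\infty\,o_P(T)=o_P(T\sqrt{t_k}).
\]
Apply (F1) to the second formula in (\ref{F}), and use $\|w(T)\|^2/T\to\rho_k$. Uniformly in $\mu$,
\[
F_\mu(w(T))=\sqrt{\frac{2\gb}{\pi\rho_kT}}\;w_\mu(T)+o_P\big(\sqrt{t_k/T}\big).
\]
By (\ref{m1}) and (\ref{m2}) the same formula holds for $x_\mu(T)$. Since $2\gb/(\pi\rho_k)=\alpha\theta_k$, the first assertion follows from (\ref{wlim}).
\end{pf}

\subsection{From one wave to the next}

The height of the limiting wave $k$ is $H_k=\sup_\tau\max_n|m_n(\tau)|$. For large $k$ it is of order $k^{-1/2}(1+1/\kappa)^{-k/2}$, with fluctuations of Fr\'echet type.

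\begin{theorem}\label{height}
Fix $\alpha>0$ and $g<1$, and let $\theta=\kappa/(1+\kappa)$. For every $r>0$,
\[
\lim_{k\to\infty}\PP\left(H_k^2\le r\,\frac{\alpha\theta^k}{k}\right)=e^{-1/r}.
\]
\end{theorem}

\begin{pf}
In this proof limits are taken as $k\to\infty$, and constants do not depend on $k$. We compare $b_n^2$ with
\[
\bar b_n^2=z_n^2\prod_{j=2}^k\frac{\theta}{\tau_{n,j}},\qquad\mbox{and put}\qquad f_n=\frac{\bar b_n^2}{\tau_n}.
\]
Write a tuple as $\tau\cdot(u_1,\ldots,u_{k-1},1)$. The set on which $\tau^ku_2\cdots u_{k-1}\le P$ has volume
\[
\frac Pk\int_{0<u_1<\cdots<u_{k-1}<1}\frac{du_1\cdots du_{k-1}}{u_2\cdots u_{k-1}}=\frac Pk .
\]
So the $f_n$ form a Poisson process with
\be
\EE\,\#\{n:f_n>f\}=\theta^{k-1}/(kf).\label{fint}
\ee

Let $\bar\Gamma(\tau)=\sum_{\tau_n\le\tau}\bar b_n^2=\sum_{\tau_n\le\tau}\tau_nf_n$. The same integration gives $\EE\bar\Gamma(\tau)=\theta^{k-1}\tau$. Whp no point has $f_n>1$, and we discard such points. Let $Y(\tau)$ be $\sum_{\tau_n\le\tau}f_n$ minus its mean. By (\ref{fint}) this is a martingale with variance at most $\theta^{k-1}/k$. Integration by parts gives $\bar\Gamma(\tau)\le\tau(\theta^{k-1}+2\sup|Y|)$. By Doob's inequality, whp
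\be
\bar\Gamma(\tau)\le\tau/(2k^2)\qquad\mbox{for all }\tau.\label{gam}
\ee

On this event we show, by induction on $n$, that $\|b(\tau)\|^2\le\tau/k^2$ for $\tau\le\tau_n$. This is trivial for $n=1$. If it holds for $n$, then (\ref{chi}) and $V\ge\tau$ give $\chi^2/\alpha=\gamma\kappa/V$ on $(0,\tau_n]$, with $1-k^{-2}\le\gamma(\tau)\le1$. Summing (\ref{w1}), we get
\[
dV/d\tau=1+\gamma\kappa\,(1-V_{k-1}/V).
\]
For large $k$ the inequality $V>(\kappa+\frac12)\tau$ holds initially, because $\rho_{k-1}\to1+\kappa$. As long as it holds, (\ref{w1}) gives $V_j\le\tau\,(\kappa/(\kappa+\frac12))^{j-1}$, and hence $dV/d\tau=1+\kappa+O(k^{-2})$. So it holds on all of $(0,\tau_n]$, and there
\[
V=(1+O(k^{-2}))(1+\kappa)\tau,\qquad \chi^2/\alpha=(1+O(k^{-2}))\,\theta/\tau .
\]
By (\ref{w2}), $b_l^2=(1+O(1/k))\,\bar b_l^2$ for $l\le n$, with constants independent of $n$. With (\ref{gam}) this completes the induction.

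For $\tau\ge\tau_n$ let $h$ be $\xi\cdot b(\tau+)$ without its $n$th term. By (\ref{G}) and the symmetry of $h$,
\[
m_n(\tau)=\sqrt{\frac{\alpha\kappa}{V}}\int_0^{b_n}\EE_\xi\exp\left(-\frac{(z+h)^2}{2\gb V}\right)dz .
\]
The integrand is $1+O(k^{-2})$. Hence $m_n(\tau)^2=(1+O(1/k))\,\alpha\theta\,\bar b_n^2/\tau$, and $H_k^2=(1+O(1/k))\,\alpha\theta\max_nf_n$. The theorem follows from (\ref{fint}).
\end{pf}

\section{Selection of the stationary state}

A crowd fades because other resources keep entering the scores while its own resource is not drawn. With fewer resources the crowd is born stronger and is reinforced sooner. For $g=0$, where the energy of \cite{KM} is that of the Hopfield model, we can locate the exponent at which the crowd of the first repetition stops dissolving.

\begin{theorem}\label{lock}
Let $g=0$, $y(0)=0$ and $p=\lfloor N^a\rfloor$ with $0<a<1$. Let $*$ be the first resource to be drawn twice, and $t_*$ the round of its second draw. Then $|x_*(t_*+1)|\to1$ in probability. Moreover:
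\begin{itemize}
\item[(a)] if $a<2/3$, whp $|A^*(t)|=N$ for all $t>t_*$, and no agent ever changes strategy after round $t_*+1$;
\item[(b)] if $a>2/3$, then $x_*(N^\gamma)\to0$ in probability for every $\gamma\in(1-a/2,a)$.
\end{itemize}
\end{theorem}

\begin{pf}
The ratio $t_*/\sqrt p$ is tight in $(0,\infty)$. Apply lemma \ref{mf} with $T=\sqrt p\,\ln N$ and $t_0=p^{1/4}$. At time $t_*$ the weights on $D(t_*)$ are $t_*$ of the variables $Z_\mu$. So, by lemma \ref{lin}, the vector $(x_\mu(t_*)-\sqrt{2/(\pi t_*)}\,Z_\mu)_{\mu\in D(t_*)}$ has norm $o_P(1)$. Given $t_*$ and the past, $*$ is uniform on $D(t_*)$. Markov's inequality gives $\sqrt{t_*}\,x_*(t_*)=\sqrt{2/\pi}\,Z_*+o_P(1)$. Hence the new weight $w_*=w_*(t_*+1)$ is such that
\be
|w_*|/(N^{1/2}p^{-1/4})\quad\mbox{is tight in }(0,\infty).\label{wstar}
\ee
The other weights have norm $O_P(p^{1/4})=o_P(|w_*|)$. Chebyshev's inequality in (\ref{F}), together with (\ref{m2}), gives $|x_*(t_*+1)|\to1$.

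(b) Take $T=N^\gamma$ and $t_0=T^2/N$ in lemma \ref{mf}. Since $T\ll p$, whp $*$ is not drawn again before $T$. Thus $|x_*(T)|\le C(1+|w_*|+\sqrt{t_0\ln N})/\sqrt T$, which tends to zero by (\ref{wstar}).

(a) Let $s_i^*=\sgn(w_*)\xi_i^*$, and call $s_i^*y_i/\sqrt N$ the margin of agent $i$. By (\ref{yw}), at time $t_*+1$ all margins are at least $|w_*|-O_P(\sqrt p)$. As long as $s=s^*$, a draw of resource $\nu$ adds to the margin of agent $i$ at least
\[
X_i^\nu=N^{-1/2}\sum_{j\ne i}\xi_i^\nu\xi_i^*\xi_j^\nu\xi_j^*,
\]
because $\Omega=0$ and $\eta\le1$. We have $X_i^*\ge\sqrt N/2$. The index $*$ depends only on the draws, and for fixed $i$ the summands with $\nu\ne*$, $j\ne i$ are independent fair signs. So whp, for all $i$,
\[
\max_{\nu\ne*}|X_i^\nu|\le C\sqrt{\ln N},\qquad\Big|\sum_{\nu\ne*}X_i^\nu\Big|\le C\sqrt{p\ln N}.
\]
Now apply Hoeffding's inequality to the draws after $t_*$. Whp, for all $i$ and all $n\ge1$, the sum of $X_i^{\mu(t)}$ over those of the next $n$ rounds with $\mu(t)\ne*$ has modulus at most
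\[
Cn\sqrt{(\ln N)/p}+C\sqrt{n\ln N\,\ln(nN)}.
\]
For $n\le p\ln N$ this is $O(\sqrt p\,(\ln N)^{3/2})$, which is $o_P(|w_*|)$ because $a<2/3$. For $n>p\ln N$ it is at most $Cn\sqrt{(\ln N)/p}$. But by Chernoff's bound along a dyadic sequence, whp for all $n>p\ln N$ the resource $*$ is drawn in at least $n/(4p)$ of these $n$ rounds. These draws contribute at least $n\sqrt N/(8p)$, which dominates. By induction on $n$, all margins stay positive for ever.
\end{pf}

\section{Conclusions and discussion}

For $p\simeq\alpha N$ and small initial scores, the on-line majority game creates its own fashions. Each is triggered by the chance recurrence of a resource, attracts a finite fraction of the agents in a single round, and is later diluted. The fashions come in waves at the times $p^{1-1/k}$, and each wave leaves the volatility on a higher plateau. The boundary found in \cite{KM} concerns crowds which are attractors. It puts no restriction on the appearance of transient ones.

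Theorems \ref{vol}--\ref{height} also hold for the on-line minority game with random information, in which the increment in (\ref{rule}) has the opposite sign. One defines $w$ with a minus sign, so that (\ref{yw}) is unchanged. The only other change is a factor $(-1)^k$ in (\ref{prod}), which is absorbed by the symmetry of the marks. Thus even agents who try to avoid crowds form them at the same times and with the same law. The sign of the interaction matters when the resource of a crowd is drawn once more, as in theorem \ref{lock}(a).

We have always taken $N\to\infty$ at fixed $k$. Consecutive waves are separated only by the factor $p^{1/(k(k+1))}$, so in a finite system the late waves overlap. Since their heights decrease only geometrically, we expect them to leave slowly decaying finite size effects at times of order $N$. We have not proved this. Nor do our results say which stationary state the on-line game finally selects when $p\propto N$.

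\end{document}
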